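# How Far to Divide: Sharp Thresholds for the Number of Regions in Regional MCMC on Two-Component Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

A regional Metropolis–Hastings sampler partitions the sample space and uses a different random walk on each part. We determine how many regions such a sampler needs when all its parameters are chosen optimally and held fixed. The target is an equal mixture of two Gaussians on $\mathbb R^d$ with comparable covariances and polynomially separated means. If the covariances are $I_d$ and $sI_d$, with $s>1$ fixed, the best spectral gap passes from exponentially small to inverse polynomial at $s^{d/2}e^{o(d)}$ regions. For the kernels of the RAPTOR algorithm, which attach one Gaussian to each region, it does so at $s^{d}e^{o(d)}$ regions. We obtain both thresholds for nonspherical covariances as well. In the spherical case we also find the exact decay exponent below the first threshold. The second threshold rests on an inequality valid for every target: moves between regions with substantially different Gaussian proposal covariances are exponentially rare, even when there are exponentially many regions.

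**Key Words:** Adaptive MCMC; Mixture model; Rate distortion; Spectral gap.

## 1. INTRODUCTION

When the modes of a target have different shapes, it is natural to let the proposal of a Metropolis sampler depend on the region that contains the chain. This idea underlies the algorithms of Roberts and Rosenthal (2009) and Craiu, Rosenthal, and Yang (2009), the latter known as RAPT. Bai, Craiu, and Di Narzo (2011) allowed the partition itself to be learned. Their algorithm, RAPTOR, fits a Gaussian mixture and gives each fitted component one region and one proposal covariance. They established ergodicity on compact supports and reported efficiency gains on two-component mixtures in low dimension, using one region per component. This article asks how much can be gained by improving the fit or refining the partition.

Mixtures with unequal covariances are known to be difficult for several other methods. Woodard, Schmidler, and Huber (2009) proved that tempering mixes slowly on them, and Schmidler and Woodard (2010) gave lower bounds for several adaptive algorithms. Ge, Lee, and Risteski (2018) proved an exponential query bound that comes from the difficulty of locating a narrow component. Those results do not cover a regional sampler designed with full knowledge of the target. Closer in spirit is the theorem of Pozza and Zanella (2024) that $K$ simultaneous proposals improve a spectral gap by at most a factor $K$. Livingstone (2021) studied geometric ergodicity for position-dependent covariances. We know of no earlier matching bounds on the number of regions that a bimodal target requires.

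We prove such bounds for two Gaussian components with comparable covariances and polynomially separated means. There are two thresholds. The first applies to arbitrary increment distributions and has a rate-distortion interpretation. The second applies when each region mixes subexponentially many Gaussians, and it is attained by RAPTOR kernels with RAPTOR's own partition rule. For the variance ratio $4$ used by Bai, Craiu, and Di Narzo (2011), the thresholds are $2^d$ and $4^d$ regions, up to subexponential factors.

The inequality that separates the thresholds is related to the anti-concentration of inner products on large product sets, found by Chakrabarti and Regev (2012) and extended by Rao and Yehudayoff (2022). We need a version for dependent vectors, arbitrary covariances, and sets of any fixed exponential size, and we prove it directly. The constructions use the random coding method of Shannon (1957).

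Section 2 defines the samplers, Section 3 states the general results, and Section 4 treats spherical mixtures. All proofs are in the Appendix.

## 2. REGIONAL SAMPLERS

### 2.1 The General Class

A *$K$-region sampler* for a density $\pi$ consists of a Borel partition $\mathbb R^d=\mathcal S_1\cup\dots\cup\mathcal S_K$ and probability densities $q_1,\dots,q_K$. Let $k(x)$ be the label of the region containing $x$. The sampler is the Metropolis–Hastings kernel with proposal density
$$q(x,y)=q_{k(x)}(y-x).$$
Empty regions are allowed, and the $q_k$ need not be symmetric. We measure efficiency by
$$\operatorname{Gap}=\inf_f\frac{\mathcal E(f)}{\operatorname{Var}_\pi f},\qquad 
\mathcal E(f)=\frac12\iint (f(x)-f(y))^2\min\{\pi(x)q(x,y),\pi(y)q(y,x)\}\,dx\,dy .$$
The supremum of the asymptotic variances of ergodic averages, over functions of unit variance, is $2/\operatorname{Gap}-1$.

### 2.2 RAPTOR and RAPT

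Write $\phi_V$ for the $N(0,V)$ density and put $s_d=2.38^2/d$. A *RAPTOR kernel* with global weight $\alpha\in(0,1)$ has
$$k(x)=\arg\max_k\ \phi_{\Sigma^{(k)}}(x-\mu^{(k)}),\tag{2.1}$$
$$q_k=(1-\alpha)\,\phi_{s_d(\Sigma^{(k)}+\epsilon I_d)}+\alpha\,\phi_{s_d(\Sigma^{\langle w\rangle}+\epsilon I_d)}.\tag{2.2}$$
Ties go to the smallest label. We treat the means, the positive definite matrices, and $\epsilon>0$ as free parameters. A bound over this class therefore holds for every kernel that adaptation could produce.

In RAPT, each $q_k$ mixes all the regional Gaussians and a global one, with weights depending on $k$. Thus RAPTOR has two Gaussian components per region, whereas RAPT has up to $K+1$.

## 3. THEORETICAL RESULTS

Let
$$\pi=\tfrac12\pi_1+\tfrac12\pi_2,\qquad \pi_i=N(m_i,\Sigma_i),$$
with labels chosen so that $\det\Sigma_2\ge\det\Sigma_1$. Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $\Sigma_1^{-1}\Sigma_2$, and define
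$$\Delta_+=\frac12\sum_{\lambda_i>1}\log\lambda_i,\qquad \Delta_-=\frac12\sum_{\lambda_i<1}\log\frac1{\lambda_i}.$$
Then $\Delta_+\ge\Delta_-$. For a fixed $\kappa\ge1$ we impose two conditions:

(A1) $\kappa^{-1}\le\lambda_i\le\kappa$ for all $i$.

(A2) $|\Sigma_1^{-1/2}(m_2-m_1)|\le d^{\kappa}$.

**Theorem 1.** *Given $\kappa$ and $\eta>0$, there are $c,C,d_0>0$ such that the following hold for $d\ge d_0$ under* (A1) *and* (A2).

(a) *If $\log K\le\Delta_+-\eta d$, every $K$-region sampler has $\operatorname{Gap}\le e^{-cd}$.*

(b) *Some sampler with at most $\max\{2,e^{\Delta_+}\}$ regions has $\operatorname{Gap}\ge d^{-C}$. Its increment densities are finite mixtures of centered Gaussians.*

Our main result shows that using few Gaussians per region multiplies the threshold by $e^{\Delta_+-\Delta_-}=(\det\Sigma_2/\det\Sigma_1)^{1/2}$.

**Theorem 2.** *Given $\kappa$, $\eta>0$, and $\alpha\in(0,1)$, there are $c,C,d_0>0$ such that the following hold for $d\ge d_0$ under* (A1) *and* (A2).

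(a) *Suppose $\log K\le2\Delta_+-\Delta_--\eta d$. If each $q_k$ is a mixture of at most $e^{cd}$ Gaussian densities, with arbitrary means and covariances, then $\operatorname{Gap}\le e^{-cd}$ for every partition. In particular, this bound holds for every RAPTOR kernel with $K$ components.*

(b) *Some RAPTOR kernel with global weight $\alpha$ and $\log K\le2\Delta_+-\Delta_-+\eta d$ has $\operatorname{Gap}\ge d^{-C}$. Its parameters, including $\epsilon$, depend on $d$ and $\pi$.*

The additional obstruction in Theorem 2(a) does not depend on the target. Call two covariance matrices $V,W$ *$\delta$-incompatible* if at least $\delta d$ eigenvalues of $V^{-1}W$ lie outside $[e^{-\delta},e^{\delta}]$.

**Theorem 3.** *For each $\delta\in(0,1)$ and $\beta>0$ there is $c>0$ with the following property in every dimension. Let $f,g$ be probability densities, and let $\mathcal S_1,\dots,\mathcal S_K$ be a partition with $K\le e^{\beta d}$. Let $p_k,p'_k$ be Gaussian densities with covariances $V_k,W_k$. Then*
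$$\sum_{(k,l)}\int_{\mathcal S_k}\int_{\mathcal S_l}\min\{f(x)p_k(y-x),\,g(y)p'_l(y-x)\}\,dy\,dx\le2e^{-cd},$$
*where the sum is over the pairs for which $V_k,W_l$ are $\delta$-incompatible.*

For a sampler with Gaussian increments, take $f=g=\pi$, $p_k=q_k$, and $p'_k(z)=q_k(-z)$. The sum is then the stationary probability of a move between incompatible regions.

The thresholds have an informal explanation. The two components can be cut into about $e^{\Delta_-}$ and $e^{\Delta_+}$ translates of a common shape, which accounts for Theorem 1. The first component is denser by the factor $M=e^{\Delta_+-\Delta_-}$, so a move from it must spread mass over $M$ times more volume. A mixture proposal can do this by choosing among $M$ distant destinations. By Theorem 3, a single Gaussian must do it essentially within a small proportion of the directions. To reverse such a move, each piece of the second component has to be cut into $M$ further slices.

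## 4. SPHERICAL MIXTURES

Bai, Craiu, and Di Narzo (2011) tested RAPTOR on
$$\pi=\tfrac12N(-m\mathbf 1,I_d)+\tfrac12N(m\mathbf 1,sI_d),\tag{4.1}$$
restricted to a very large cube. We omit the restriction. For $s>1$ we have $\Delta_+=\frac d2\log s$ and $\Delta_-=0$, so the thresholds are $s^{d/2}$ and $s^d$.

For this target, the sampler in Theorem 1(b) uses no more distinct Gaussians than it has regions. It therefore has the form of a RAPT kernel with freely chosen weights and covariances. On the exponential scale, RAPTOR needs the square of the number of regions that suffices for RAPT.

Below the first threshold the exponent can be computed. Put $\psi(u)=u-1-\log u$ and
$$\chi(t)=\frac12\,\psi\!\left(\frac{\log t}{t-1}\right)\quad(t>1),\qquad\chi(1)=0 .$$
This is the Chernoff information between $N(0,1)$ and $N(0,t)$.

**Theorem 4.** *Fix $m\in\mathbb R$ and $s>1$. Uniformly over $2\le K\le s^{d/2}$, the supremum of the gaps of all $K$-region samplers for* (4.1) *is*
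$$\exp\Big\{-d\,\chi\big(sK^{-2/d}\big)+O\big(\sqrt{d\log d}\big)\Big\}.$$

Thus $K$ optimal regions have the effect of reducing the variance ratio from $s$ to $sK^{-2/d}$. For $s=4$, the decay rate per dimension is about $0.117$ whenever $K$ is subexponential. It is about $0.030$ at $K=2^{d/2}$, and it vanishes at $K=2^d$.

## 5. CONCLUSION

Under (A1) and (A2), two Gaussian components whose covariances differ by a fixed factor in a positive proportion of directions require exponentially many regions. No improvement in the estimation of the parameters removes this requirement. When the determinants differ exponentially, one Gaussian per region costs a further exponential factor, which Theorem 2 identifies.

These results concern kernels with fixed parameters, including limits of adaptation. They do not describe the transient behavior of the adaptive process, and we do not claim that online EM finds the parameters in Theorem 2(b). We leave open the exact decay exponent for RAPTOR kernels below their threshold.

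## APPENDIX: PROOFS

For the mixture target, an affine change of coordinates lets us assume
$$\pi_1=N(0,I_d),\qquad\pi_2=N(\mu,\operatorname{diag}(\lambda_i)),\qquad \mu_1\ge0,\quad|\mu|\le d^\kappa .$$
All the classes of samplers are preserved, apart from the term $\epsilon I_d$ in (2.2), which is handled at the end of A.5. Positive constants $c,C$ depend only on the fixed parameters of the statement being proved. Outside A.2, the dimension is taken sufficiently large.

We write $D$ for Kullback–Leibler divergence and $I$ for mutual information. Differential entropy $h$ is normalized by subtracting that of a standard Gaussian of the same dimension, so $h(N(m,\Gamma))=\frac12\log\det\Gamma$. We use the chain rules, data processing, and the maximum entropy property of Gaussians (Cover and Thomas 2006). The letter $G$ denotes an independent standard Gaussian vector.

### A.1 The Flow Between the Components

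Define
$$\Phi(q)=\iint\min\{\pi_1(x)q(x,y),\,\pi_2(y)q(y,x)\}\,dx\,dy,\qquad q_0=\phi_{I_d/(\kappa d)} .$$
The next lemma combines a conductance bound with a decomposition argument of the kind developed by Madras and Randall (2002).

**Lemma 1.** (a) *If $\Delta_+/d$ is bounded below by a positive constant, then $\operatorname{Gap}\le5\Phi(q)$ for large $d$.*

(b) *If $q(x,y)\ge\alpha q_0(y-x)$, then $\operatorname{Gap}\ge c\,\Phi(q)/d$.*

*Proof.* (a) Let $A=\{\pi_1\ge\pi_2\}$. Since $\pi\le\pi_1$ on $A$ and $\pi\le\pi_2$ off $A$, we have $\mathcal E(1_A)\le\Phi(q)$. Also,
$$\pi_1(A^c)+\pi_2(A)\le\int\sqrt{\pi_1\pi_2}\le\prod_i\cosh(\tfrac12\log\lambda_i)^{-1/2}\le\cosh(\Delta_+/d)^{-d/2},$$
where the last step uses convexity of $\log\cosh$. Hence $\operatorname{Var}_\pi1_A\to1/4$.

(b) We use Theorem 1 of Andrieu et al. (2024). If a negative log density is $C^2$, $m$-strongly convex, and $L$-smooth, then random walk Metropolis with $N(0,\sigma^2I_d)$ increments has gap at least $1.972\times10^{-4}\,m\sigma^2e^{-2Ld\sigma^2}$. The walk with increments $q_0$ therefore has gap at least $c/d$ for each $\pi_i$. Since
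$$\min\{\pi(x),\pi(y)\}\ge\tfrac12\sum_i\min\{\pi_i(x),\pi_i(y)\},$$
it follows that
$$v:=\operatorname{Var}_{\pi_1}f+\operatorname{Var}_{\pi_2}f\le Cd\,\mathcal E(f).$$
The integrand defining $\Phi(q)$ has marginals at most $\pi_1$ and $\pi_2$. It is also at most twice the minimum appearing in $\mathcal E$. Write
$$\pi_1f-\pi_2f=(\pi_1f-f(x))+(f(x)-f(y))+(f(y)-\pi_2f).$$
Squaring and integrating against that integrand gives $\Phi(q)(\pi_1f-\pi_2f)^2\le3v+12\mathcal E(f)$. Now use $\operatorname{Var}_\pi f=\frac12v+\frac14(\pi_1f-\pi_2f)^2$ and $\Phi(q)\le1$. ∎

### A.2 Proof of Theorem 3

Put $L=2\beta+1$ and fix an incompatible pair $(k,l)$. The functions
$$u(x,y)=f(x)p_k(y-x),\qquad v(x,y)=g(y)p'_l(y-x)$$
are probability densities on $\mathbb R^{2d}$. Let $\Omega=(\mathcal S_k\cap\{f>0\})\times(\mathcal S_l\cap\{g>0\})$. We will show that
$$\int_\Omega\min(u,v)\le e^{-Ld}+e^{-cd}\Big(\int_\Omega u\int_\Omega v\Big)^{1/2},\qquad c=\frac{\delta(1-e^{-\delta})^2e^{-32L/\delta}}{128}.\tag{A.1}$$
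The sets $\Omega$ for different pairs are disjoint. Summing (A.1) and applying Cauchy–Schwarz therefore gives $K^2e^{-Ld}+e^{-cd}\le2e^{-cd}$, as required.

Assume that the left side of (A.1) exceeds $e^{-Ld}$. Then
$$M(\theta):=\int_\Omega u^{1-\theta}v^\theta\in[e^{-Ld},1],\qquad0\le\theta\le1.$$
The aim is to prove that $\log M$ is strongly convex on $[1/4,3/4]$.

*Step 1: preliminary bounds.* Change coordinates so that $V_k=I_d$ and $W_l=W=\operatorname{diag}(\omega_i)$. Substituting $z=y-x$ and applying Cauchy–Schwarz in $x$ gives
$$e^{-Ld}\le M(\tfrac12)\le\int\sqrt{p_kp'_l}\le\prod_i\cosh(\tfrac12\log\omega_i)^{-1/2}.$$
As $\log\cosh t\ge|t|-\log2$, we get
$$\sum_i|\log\omega_i|\le6Ld.\tag{A.2}$$
Fix $\theta\in[1/4,3/4]$, and let $(X,Y)$ have density $\nu=1_\Omega u^{1-\theta}v^\theta/M(\theta)$. The identity $(1-\theta)D(\nu\|u)+\theta D(\nu\|v)=-\log M(\theta)$ yields
$$D(\nu\|u)\le4Ld,\qquad D(\nu\|v)\le4Ld.\tag{A.3}$$

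*Step 2: conditional independence.* Because $\Omega$ is a product set, there are functions $a,b$ with
$$\nu(x,y)=a(x)b(y)\phi_U(y-x),\qquad U^{-1}=(1-\theta)I_d+\theta W^{-1}.$$
We remove the interaction by the Hubbard–Stratonovich device. Set $H=\frac12(X+Y)+\frac12U^{1/2}G$. The identity
$$\phi_U(y-x)\,\phi_{U/4}\big(z-\tfrac{x+y}2\big)=\phi_{U/2}(z-x)\,\phi_{U/2}(z-y)$$
shows that $X$ and $Y$ are independent given $H$.

Let $T=\{i:|\log\omega_i|>\delta\}$ and $n=|T|\ge\delta d$. The vectors $X_T,Y_T$ are independent given $\mathcal F=\sigma(H,X_{T^c},Y_{T^c})$. Denote their conditional covariances by $A_X,A_Y$.

*Step 3: the conditional covariances are not too small.* By conditional independence, the law of $Y_T$ given $\mathcal F$ equals its law given $(H,X,Y_{T^c})$.

Suppose instead that $(X,Y)$ had density $u$, with $H$ generated in the same way. The latter conditional law would then be Gaussian with a diagonal covariance $\Gamma$ satisfying
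$$\Gamma_{ii}^{-1}=1+U_{ii}^{-1}\le2e^{|\log\omega_i|}.$$
By (A.3) and the chain rule, the expected divergence of the actual conditional law from this Gaussian is at most $4Ld$.

A law on $\mathbb R^n$ with covariance $A$ has divergence at least $\frac12(\log\det\Gamma-\log\det A-n)$ from any Gaussian with covariance $\Gamma$. Together with (A.2), this gives
$$\mathbb E\log\det A_Y\ge-n\log2-6Ld-n-8Ld\ge-16Ld.\tag{A.4}$$
The same bound holds for $A_X$. Here we compare with $v$, for which the conditional precisions are $\omega_i^{-1}+U_{ii}^{-1}\le2e^{|\log\omega_i|}$.

*Step 4: strong convexity.* Let $\ell=\log(v/u)$ on $\Omega$, so that $(\log M)''(\theta)=\operatorname{Var}_\nu\ell$. Up to a function of $x$ and a function of $y$, the function $\ell$ equals $-x^\top By$, where $B=I_d-W^{-1}$. Let $(X',Y')$ be a conditionally independent copy of $(X,Y)$ given $\mathcal F$. Then
$$\ell(X,Y)-\ell(X',Y)-\ell(X,Y')+\ell(X',Y')=-(X-X')^\top B(Y-Y').$$
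The four values of $\ell$ have the same conditional law. The conditional second moment of the left side is therefore at most $16\operatorname{Var}(\ell\mid\mathcal F)$. That of the right side is $4\operatorname{tr}(A_XB_TA_YB_T)$, where $B_T$ is the $T\times T$ block of $B$.

Since $|B_{ii}|\ge1-e^{-\delta}$ for $i\in T$, the arithmetic–geometric mean inequality gives
$$\operatorname{Var}(\ell\mid\mathcal F)\ge\frac n4(1-e^{-\delta})^2(\det A_X\det A_Y)^{1/n}.$$
By (A.4) and Jensen's inequality, $(\log M)''(\theta)\ge32cd$ on $[1/4,3/4]$. Consequently,
$$\int_\Omega\min(u,v)\le M(\tfrac12)\le e^{-cd}\sqrt{M(\tfrac14)M(\tfrac34)}\le e^{-cd}\Big(\int_\Omega u\int_\Omega v\Big)^{1/2},$$
by Hölder's inequality. This proves (A.1). ∎

### A.3 Proofs of Theorems 1(a) and 2(a)

**Lemma 2.** *Let $\xi\in\mathbb R^n$, with $n\le d$. Suppose its conditional law given $\mathcal F$ has expected divergence $o(d)$ from $N(m,\Gamma)$, where $(m,\Gamma)$ is $\mathcal F$-measurable and takes finitely many values. Then*
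$$\mathbb E|\Gamma^{-1/2}(\xi-m)|^2=n+o(d),\qquad h(\xi\mid\mathcal F)=\tfrac12\mathbb E\log\det\Gamma+o(d).$$

*Proof.* Write the first expectation as $nt$ and the expected divergence as $D_0$. Convexity of divergence and maximum entropy give $D_0\ge\frac n2\psi(t)\ge\frac n2(\sqrt t-1)^2$. This proves the first claim. The second follows from $h(\xi\mid\mathcal F)=\frac12\mathbb E\log\det\Gamma+\frac n2(t-1)-D_0$. ∎

Now let $p_k,p'_k$ be any probability densities, and suppose
$$0\le F(x,y)\le\min\{\pi_1(x)p_{k(x)}(y-x),\,\pi_2(y)p'_{k(y)}(y-x)\},\qquad\iint F=e^{-\zeta}.\tag{A.5}$$
Let $(X,Y)$ have density $e^\zeta F$, and put $Z=Y-X$. The chain rule gives
$$\begin{aligned}D(\mathcal L(X)\|\pi_1)+\mathbb E\,D(\mathcal L(Z\mid X)\|p_{k(X)})&\le\zeta,\\ D(\mathcal L(Y)\|\pi_2)+\mathbb E\,D(\mathcal L(Z\mid Y)\|p'_{k(Y)})&\le\zeta.\end{aligned}\tag{A.6}$$
The density of $(Y,Z)$ is at most $Ke^\zeta\pi_2(y)\bar p(z)$, where $\bar p=K^{-1}\sum_kp'_k$. Hence
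$$D(\mathcal L(Y)\|\pi_2)+I(Y;Z)\le\zeta+\log K.\tag{A.7}$$

Suppose that $\zeta=o(d)$. By Lemma 2,
$$h(X)=o(d),\qquad h(Y)=\Delta_+-\Delta_-+o(d).\tag{A.8}$$
For fixed $\delta\ge0$, put $\tilde Z=Z+\sqrt\delta\,G$ and $P=\{i:\lambda_i\ge1\}$. Given $\tilde Z$, the vector $Y_P$ is a translate of $X_P-\sqrt\delta\,G_P$. Data processing and Lemma 2 therefore yield
$$h(Y\mid\tilde Z)\le h(X_P-\sqrt\delta\,G_P)+h(Y_{P^c})\le\tfrac12\delta d-\Delta_-+o(d).$$
Thus
$$I(Y;\tilde Z)\ge\Delta_+-\tfrac12\delta d-o(d).\tag{A.9}$$

*Proof of Theorem 1(a).* If the claim fails, there is a sequence of examples with $d\to\infty$, $\log K\le\Delta_+-\eta d$, and $\operatorname{Gap}\ge e^{-o(d)}$. Necessarily $\Delta_+\ge\eta d$. By Lemma 1(a), condition (A.5) holds with $p_k=q_k$, $p'_k(z)=q_k(-z)$, and $\zeta=o(d)$. Equations (A.7) and (A.9), with $\delta=0$, give $\log K\ge\Delta_+-o(d)$. This is a contradiction. ∎

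*Proof of Theorem 2(a).* If the claim fails, there is a sequence of examples with $d\to\infty$, $\log K\le2\Delta_+-\Delta_--\eta d$, and $\operatorname{Gap}\ge e^{-o(d)}$, having at most $J=e^{o(d)}$ Gaussians per region. Since $\Delta_+\ge\eta d/2$, Lemma 1(a) gives $\Phi(q)\ge e^{-o(d)}$.

List $J$ Gaussian components for each region, repeating some if necessary. Each $q_k$ is at most the sum of its components. Also, $\min(\sum_ia_i,\sum_jb_j)\le\sum_{i,j}\min(a_i,b_j)$ for nonnegative numbers. At the cost of a factor $J^2$, we thus obtain (A.5) with $\zeta=o(d)$ and with single Gaussians $p_k,p'_k$. Call their covariances $V_k,W_k$.

Fix $\delta\in(0,1)$. Since $K\le e^{\kappa d}$, Theorem 3 allows us to set $F=0$ on all incompatible rectangles while keeping $\zeta=o(d)$. Define $X,Y,Z,\tilde Z$ from this $F$.

Let $v_1\ge\dots\ge v_d$ and $w_1\ge\dots\ge w_d$ be the eigenvalues of $V_{k(X)}$ and $W_{k(Y)}$, and put $r=\lceil\delta d\rceil$. Almost surely, $V_{k(X)}\le e^\delta W_{k(Y)}$ as quadratic forms on a subspace of codimension at most $r$. By the Courant–Fischer theorem, $v_{i+r}\le e^\delta w_i$. Hence
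$$\sum_{i>r}\log(v_i+\delta)\le\delta d+\sum_{i=1}^d\log(w_i+\delta)-r\log\delta.\tag{A.10}$$
By (A.6), data processing, and Lemma 2,
$$h(\tilde Z\mid Y)=\tfrac12\mathbb E\sum_{i=1}^d\log(w_i+\delta)+o(d).$$
To bound $h(\tilde Z\mid X)$, split $\tilde Z$ into its coordinates along the top $r$ eigenvectors of $V_{k(X)}$ and its remaining coordinates. For the first block, use maximum entropy and
$$\mathbb E|\tilde Z-\mu|^2\le2\mathbb E|X|^2+2\mathbb E|Y-\mu|^2+\delta d\le6\kappa d.$$
For the second block, use (A.6), data processing, and Lemma 2. This gives
$$h(\tilde Z\mid X)\le\frac r2\log\frac{6\kappa}{\delta}+\frac12\mathbb E\sum_{i>r}\log(v_i+\delta)+o(d).$$
With (A.10), we obtain
$$I(Y;\tilde Z)-I(X;\tilde Z)=h(\tilde Z\mid X)-h(\tilde Z\mid Y)\le\frac{\delta d}2\Big(1+\log\frac{6\kappa}{\delta^2}\Big)+o(d).\tag{A.11}$$
Finally, $h(Y\mid Z)=h(X\mid Z)$, and this quantity is finite by (A.7). Therefore
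$$I(Y;Z)=I(X;Z)+h(Y)-h(X)\ge I(X;\tilde Z)+h(Y)-h(X).$$
Combining this with (A.7), (A.8), (A.9), and (A.11) yields
$$\log K\ge2\Delta_+-\Delta_--\delta d\Big(1+\frac12\log\frac{6\kappa}{\delta^2}\Big)-o(d).$$
For sufficiently small $\delta$, this contradicts the bound on $K$. ∎

### A.4 Proof of Theorem 1(b)

The following form of Shannon's random coding argument cuts a Gaussian into approximate translates of a narrower one.

**Lemma 3.** *Let $\rho=N(m,\operatorname{diag}(\rho_i))$ and $\gamma=N(0,\operatorname{diag}(\gamma_i))$ be densities in dimension at most $d$, with $\gamma_i\le\rho_i$. Put*
$$\Delta=\tfrac12\sum_i\log(\rho_i/\gamma_i),\qquad N=\lceil e^{\Delta-3}\rceil,\qquad|w|_\gamma^2=\sum_iw_i^2/\gamma_i.$$
*Draw $w\sim\gamma$ and centers $c_1,\dots,c_N\sim N(m,\operatorname{diag}(\rho_i-\gamma_i))$ independently. For each $j$ there is an event of probability at least $c/\sqrt d$, with $c$ absolute, on which*
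$$\gamma(w)\le e^4N\rho(c_j+w),\qquad|c_j+w-c_l|_\gamma^2\ge|w|_\gamma^2+2\quad(l\ne j).\tag{A.12}$$
*The event depends only on the centers and on those $w_i$ for which $\gamma_i<\rho_i$.*

*Proof.* Let $x=c_j+w$ and $\iota_l=\log[\gamma(x-c_l)/\rho(x)]$. Coordinates with $\gamma_i=\rho_i$ contribute nothing to any $\iota_l$. We have
$$\iota_j-\Delta=\frac12\sum_i\Big(\frac{(x_i-m_i)^2}{\rho_i}-\frac{w_i^2}{\gamma_i}\Big).$$
Factoring each difference of squares shows that this has the law of $\sum_i\sqrt{1-\gamma_i/\rho_i}\,U_iU'_i$, for independent standard Gaussian vectors $U,U'$. Given $U'$, the sum is centered Gaussian with variance at most $|U'|^2$. Since $\mathbb P(|U'|^2\le2d)\ge1/2$, we get $\mathbb P(|\iota_j-\Delta|\le1)\ge c/\sqrt d$.

For $l\ne j$ we have $\mathbb E(e^{\iota_l}\mid c_j,w)=1$. The conditional probability that some such $\iota_l$ exceeds $\Delta-2$ is thus at most $(N-1)e^{2-\Delta}\le e^{-1}$. Take the event that $|\iota_j-\Delta|\le1$ and $\iota_l\le\Delta-2$ for all $l\ne j$. ∎

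We reserve the coordinates $A=\{1,2,3\}$ and put $B=\{4,\dots,d\}$. Let $\rho,\rho'$ be the $B$-marginals of $\pi_1,\pi_2$. Let $b$ be uniform on $[-2,-1]^3$, and put $a=\mu_A+(3,3,3)$. The $A$-marginal of $\pi_1$ at $b$, and that of $\pi_2$ at $b+a$, are bounded below by a constant.

Centered Gaussians can imitate translations. For $0<\sigma\le1$,
$$\phi_{zz^\top+\Gamma}(u)=\int\phi_1(\xi)\,\phi_\Gamma(u-\xi z)\,d\xi\ge\phi_1(2)\int_1^{1+\sigma}\phi_\Gamma(u-\xi z)\,d\xi.\tag{A.13}$$
Let $p_z$ be the density of $\xi z+\sigma G$, where $\xi$ is uniform on $[1,1+\sigma]$. Then $\phi_{zz^\top+\sigma^2I}\ge c\sigma p_z$.

*A random pair.* Take $\gamma_i=\min(1,\lambda_i)$ on $B$ and $\sigma=d^{-\kappa-3}$. Apply Lemma 3 to $(\rho,\gamma)$ and $(\rho',\gamma)$, with the same $w$ and independent centers $c_1,\dots,c_N$ and $c'_1,\dots,c'_{N'}$. Both values of $\Delta$ are at most $\Delta_+$. Therefore
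$$N+N'\le2\lceil e^{\Delta_+-3}\rceil\le\max\{2,e^{\Delta_+}\}.$$
Choose indices $i,j$ independently and uniformly, and set
$$X=(b,c_i+w),\quad Y^\circ=(b+a,c'_j+w),\quad z_{ij}=(a,c'_j-c_i),\quad Y=X+\xi z_{ij}+\sigma G.$$
The two events from Lemma 3 involve disjoint coordinates of $w$, so they are independent. Let $\mathcal G$ be the event that both occur and that $|w|_\gamma$, $|c_i|$, $|c'_j-\mu_B|$, and $|G|$ are at most $d$. These extra conditions fail with exponentially small probability. We can thus fix the centers, distinct within each list, so that $\mathbb P(\mathcal G)\ge c/d$.

*The regions.* Let $\mathcal S_i$ consist of the points with $x_1<0$ for which $c_i$ is the center nearest to $x_B$ in $|\cdot|_\gamma$. Define $\mathcal S'_j$ in the same way on $\{x_1\ge0\}$, using the primed centers. Break ties by the smallest index.

On $\mathcal G$ we have $|Y-Y^\circ|\le5\sigma d^\kappa\le5d^{-3}$ and $|Y^\circ-\mu|\le3d$. By (A.12), every competing center is farther from $Y^\circ_B$ than $c'_j$ by at least $\sqrt{d^2+2}-d\ge1/(d+1)$. The perturbation thus preserves the nearest center, and it changes $\pi_2$ by a factor of at most two. On $\mathcal G$, therefore,
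$$X\in\mathcal S_i,\quad Y\in\mathcal S'_j,\quad\gamma(w)\le CN\pi_1(X),\quad\gamma(w)\le CN'\pi_2(Y).\tag{A.14}$$

*The proposals.* Put $V_{ij}=z_{ij}z_{ij}^\top+\sigma^2I_d$. On $\mathcal S_i$ and $\mathcal S'_j$, respectively, use the increment densities
$$\frac12q_0+\frac1{2N'}\sum_{j}\phi_{V_{ij}},\qquad\frac12q_0+\frac1{2N}\sum_{i}\phi_{V_{ij}}.$$
Let $F$ be the density of the measure $\mathbb P((X,Y)\in\cdot\,,\mathcal G)$. By (A.14), only the pair $(i,j)$ contributes on $\mathcal S_i\times\mathcal S'_j$. Almost everywhere on this set where $F>0$, with $w=x_B-c_i$,
$$F(x,y)\le\frac{\gamma(w)p_{z_{ij}}(y-x)}{NN'}\le\frac C\sigma\min\{\pi_1(x)q(x,y),\pi_2(y)q(y,x)\}.$$
Integration gives
$$\Phi(q)\ge c\sigma/d,\tag{A.15}$$
and Lemma 1(b) completes the proof. For the target (4.1) we have $N=1$, which justifies the remark about RAPT in Section 4. ∎

### A.5 Proof of Theorem 2(b)

We keep $A,B,\rho,\rho',a,b$ and the notation $p_z$ from A.4.

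*Step 1: equal numbers of centers.* Choose $R\subset B$ of size
$$r=\Big\lceil\frac{\eta d}{(\kappa+5)\log d}\Big\rceil,$$
and let $O=\{1,\dots,d\}\setminus R$. Let $\gamma,\gamma'$ be centered product Gaussians on the coordinates $B$, both with variances $\min(1,\lambda_i)$ on $B\setminus R$. On $R$, give them variances $\min(1,\lambda_i)/L^2$ and $\min(1,\lambda_i)/L'^2$, respectively.

Choose $L,L'\ge1$ so that both $(\rho,\gamma)$ and $(\rho',\gamma')$ have $\Delta=\Delta_+$ in Lemma 3. This is possible because, at $L=L'=1$, the two values lie in $[\Delta_--C,\Delta_-]$ and $[\Delta_+-C,\Delta_+]$. With $\Lambda=\max(L,L')$, we have
$$\Lambda^r\le Ce^{\Delta_+-\Delta_-},\qquad\text{and hence}\qquad\Lambda\le d^C.\tag{A.16}$$
Put $\sigma=d^{-\kappa-3}/\Lambda$. Draw the two lists of centers independently. Each has length $N=\lceil e^{\Delta_+-3}\rceil$.

Let $w\sim\gamma$ and $w'\sim\gamma'$ be equal on $B\setminus R$ and independent on $R$. Choose a single uniform index $j$, and set
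$$X=(b,c_j+w),\qquad Y^\circ=(b+a,c'_j+w').$$
The vector $z_j=(Y^\circ-X)_O$ depends only on $j$ and the centers. Define
$$Y_O=X_O+\xi z_j+\sigma G,\qquad Y_R=Y^\circ_R.$$
The two events from Lemma 3 are again independent. Let $\mathcal G$ require both events, and also that $|w|_\gamma$, $|w'|_{\gamma'}$, $|c_j|$, $|c'_j-\mu_B|$, and $|G|$ are at most $d$. Fix the centers, distinct within each list, so that $\mathbb P(\mathcal G)\ge c/d$.

Define $\mathcal S_j,\mathcal S'_j$ as before, using $|\cdot|_{\gamma'}$ for the primed centers. The perturbation $Y-Y^\circ$ vanishes on $R$, and the variances outside $R$ are at least $1/\kappa$. The proof of (A.14) therefore applies. On $\mathcal G$,
$$X\in\mathcal S_j,\quad Y\in\mathcal S'_j,\quad\gamma(w)\le CN\pi_1(X),\quad\gamma'(w')\le CN\pi_2(Y).\tag{A.17}$$

*Step 2: one Gaussian per region.* Let $\mathcal T=\sigma\mathbb Z^r\cap[-d,d]^r$. Split $\mathcal S_j$ into sets $\mathcal S_{j,t}$ according to the point $t\in\mathcal T$ nearest to $x_R-(c_j)_R$. Split $\mathcal S'_j$ into sets $\mathcal S'_{j,t}$ in the same way, using $c'_j$. By (A.16) and the choice of $r$, the number of regions is at most
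$$2N(3d/\sigma)^r=2N\Lambda^r(3d^{\kappa+4})^r\le e^{2\Delta_+-\Delta_-+\eta d}.$$

Let $\Gamma,\Gamma'$ be the covariances of $w_R,w'_R$, and put $n_j=(c'_j-c_j)_R$. On each region use $(1-\alpha)\phi_V+\alpha q_0$, where, in the blocks $(O,R)$,
$$\begin{aligned}V&=zz^\top+\operatorname{diag}(\sigma^2I,\Gamma'),& z&=(z_j,\,n_j-t)&&\text{on }\mathcal S_{j,t},\\ V&=zz^\top+\operatorname{diag}(\sigma^2I,\Gamma),& z&=(z_j,\,n_j+t)&&\text{on }\mathcal S'_{j,t}.\end{aligned}$$

Consider an outcome $(x,y)$ on $\mathcal G$ with $x\in\mathcal S_{j,t}$, and let $u=y-x$. Then $u_R=n_j+w'_R-w_R$. For the vector $z$ assigned to $\mathcal S_{j,t}$ and every $\xi\in[1,1+\sigma]$,
$$(u-\xi z)_R=w'_R+\big[(t-w_R)-(\xi-1)(n_j-t)\big].$$
The bracket has length at most $C\sigma d^\kappa$. After multiplication by $\Gamma'^{-1/2}$, its length is at most $Cd^{-3}$, whereas $|\Gamma'^{-1/2}w'_R|\le d$. The bracket therefore changes $\phi_{\Gamma'}$ by a factor of at most two. By (A.13),
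$$q(x,y)\ge c\sigma\,p_{z_j}(u_O)\,\phi_{\Gamma'}(w'_R).$$
If $y\in\mathcal S'_{j,t'}$ and $z$ is the vector assigned to that region, then
$$(u-\xi z)_R=-w_R+\big[(w'_R-t')-(\xi-1)(n_j+t')\big].$$
The same estimate, with the symmetry of centered Gaussians, gives
$$q(y,x)\ge c\sigma\,p_{z_j}(u_O)\,\phi_\Gamma(w_R).$$
On $\mathcal S_j\times\mathcal S'_j$, the density of $(X,Y)$ restricted to $\mathcal G$ is at most
$$N^{-1}\gamma(w)\,\phi_{\Gamma'}(w'_R)\,p_{z_j}(u_O)=N^{-1}\gamma'(w')\,\phi_\Gamma(w_R)\,p_{z_j}(u_O).$$
By (A.17), this density is at most $(C/\sigma)\min\{\pi_1(x)q(x,y),\pi_2(y)q(y,x)\}$. Hence
$$\Phi(q)\ge c\sigma/d\ge d^{-C}.$$

*Step 3: RAPTOR's partition rule.* Relabel the regions and their covariances as $\mathcal S_k,V_k$. Choose a unit vector $\mathbf e$ supported on coordinates $2,3$ and orthogonal to $(a_2,a_3)$. Then $V_k\mathbf e=\sigma^2\mathbf e$ for every $k$.

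A region is determined by three successive choices: a half-space, a nearest center, and a nearest grid point. Each choice maximizes an affine function of $x$ that does not involve $x_2$ or $x_3$. There are thus affine functions $\ell_k^{(1)},\ell_k^{(2)},\ell_k^{(3)}$ such that, for almost every $x$, the label $k(x)$ uniquely maximizes the triple of their values in lexicographic order. For $M\ge1$, write
$$M^3\ell_k^{(1)}(x)+M^2\ell_k^{(2)}(x)+M\ell_k^{(3)}(x)=\theta_k^\top x+\tau_k,\qquad\theta_k\perp\mathbf e.$$
Set $\Sigma^{(k)}=V_k/s_d$ and $\mu^{(k)}=\Sigma^{(k)}(\theta_k+t_k\mathbf e)$. Here $t_k>0$ solves
$$(\sigma^2/s_d)\,t_k^2=T-2\tau_k-\theta_k^\top\Sigma^{(k)}\theta_k-\log\det\Sigma^{(k)}$$
for a large number $T$. The differences $t_k-t_1$ tend to zero as $T\to\infty$. Choose $T=T(M)$ so that they are all at most one in absolute value. Up to a term independent of $k$,
$$\log\phi_{\Sigma^{(k)}}(x-\mu^{(k)})=\theta_k^\top x+\tau_k+(t_k-t_1)\mathbf e^\top x-\tfrac12x^\top(\Sigma^{(k)})^{-1}x .$$
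For fixed $x$, the last two terms are bounded as $M\to\infty$. For almost every $x$, rule (2.1) therefore returns the required label once $M$ is large. By Fatou's lemma, some finite $M$ retains at least half of $\Phi(q)$.

Return to the original coordinates, noting that rule (2.1) is affine equivariant. The partition does not depend on $\epsilon$, and the regional densities in (2.2) converge pointwise to those above as $\epsilon\downarrow0$. For small $\epsilon$, choose $\Sigma^{\langle w\rangle}$ so that the global density is exactly the image of $q_0$. By Fatou's lemma again, some $\epsilon>0$ loses at most another factor of two. Lemma 1(b) now gives $\operatorname{Gap}\ge d^{-C}$. ∎

### A.6 Proof of Theorem 4

Put $t=sK^{-2/d}$ and $u=\log t/(t-1)$, with $u=1$ when $t=1$. Then
$$u\le1\le tu,\qquad\psi(u)=\psi(tu)=2\chi(t).$$

*Upper bound.* We may assume $\Phi(q)>0$. Apply (A.5) to the integrand of $\Phi(q)$, so that $\zeta=-\log\Phi(q)$. Put $a=\mathbb E|X|^2/d$ and $b=\mathbb E|Y-\mu|^2/(sd)$. By (A.6) and maximum entropy,
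$$2\zeta/d\ge\max\{\psi(a),\psi(b)\}.$$
The left side of (A.7) equals $\frac d2(b-1+\log s)-h(Y\mid Z)$. Since $h(Y\mid Z)=h(X\mid Z)\le\frac d2\log a$, we also have
$$2\zeta/d\ge b-1-\log(a/t).$$
If $2\zeta/d<\psi(u)$, the first inequality forces $a<tu$ and $b>u$. The second then gives $2\zeta/d>\psi(u)$, which is impossible. Thus $\Phi(q)\le e^{-d\chi(t)}$, and Lemma 1(a) yields $\operatorname{Gap}\le5e^{-d\chi(t)}$.

*Lower bound.* Consider $\tilde\pi_1=N(0,tuI_d)$ and $\tilde\pi_2=N(\mu,suI_d)$. For large $d$ this pair satisfies (A1) and (A2) with $\kappa=s$, and it has $\Delta_+=\log K$. By (A.15), there is a $K$-region proposal $\tilde q$ for which
$$\tilde F(x,y)=\min\{\tilde\pi_1(x)\tilde q(x,y),\tilde\pi_2(y)\tilde q(y,x)\}$$
has mass at least $d^{-C}$.

Under $\tilde\pi_i$, the variable $\log(\tilde\pi_i/\pi_i)-d\chi(t)$ is a multiple of a centered chi-squared variable with $d$ degrees of freedom. The multiplier has absolute value at most $s/2$. For a sufficiently large $C'$, this variable exceeds $C'\sqrt{d\log d}$ with probability at most $d^{-C}/4$.

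The marginals of $\tilde F$ are at most $\tilde\pi_1$ and $\tilde\pi_2$. Removing the two exceptional sets therefore leaves mass at least $d^{-C}/2$. Off those sets, $\pi_i\ge\tilde\pi_i\exp\{-d\chi(t)-C'\sqrt{d\log d}\}$. For the original target, it follows that
$$\Phi(\tilde q)\ge\tfrac12d^{-C}\exp\{-d\chi(t)-C'\sqrt{d\log d}\}.$$
Replace each increment density by its average with $q_0$, which loses at most a factor of two, and apply Lemma 1(b). ∎
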